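\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=3cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\dd}{\mathrm{d}}

\title{Short proofs of the workload formulas for one-sided\\ L\'evy-driven queues at successive exponential epochs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Consider a queue whose input is a spectrally positive L\'evy process that is not a subordinator. Starreveld, Bekker and Mandjes found the joint Laplace transform of its workload at $n$ epochs separated by independent exponential times. We give a short, self-contained proof of their formula. It consists of stopping one bounded martingale and expanding a two-term recursion in one variable. The rates may coincide, and where a denominator vanishes the formula holds as a limit. For non-monotone spectrally negative input and distinct rates, we derive their formula for the density at the last epoch from Newton's interpolation formula, with a correction to the coefficients printed in the arXiv version of their paper.
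\end{abstract}

\section{Introduction}

Let $X=\{X_t\}_{t\ge0}$ be a L\'evy process. The queue with net input $X$ and initial workload $x\ge0$ has workload
\begin{equation}\label{eq:Q}
\Q_t=X_t+\max\{x,\Lc_t\},\qquad \Lc_t:=\sup_{0\le s\le t}(-X_s).
\end{equation}
We observe it at the epochs $S_i:=T_1+\dots+T_i$, where $T_1,\dots,T_n$ are exponential with rates $q_1,\dots,q_n>0$, independent of each other and of $X$. Such epochs arise when a queue is sampled at random, and when a fixed time is approximated by a sum of exponential phases. For spectrally positive input, Starreveld, Bekker and Mandjes \cite[Thm.~3.1]{SBM} expressed the joint transform of $(\Q_{S_1},\dots,\Q_{S_n})$ as an explicit sum of $2^n$ terms.

The main contribution of this paper is a short proof of that theorem. The proof in \cite{SBM} quotes the case $n=1$, conditions on the workload at the first epoch, and follows $2^n$ functions of $x$ through a tree. Every induction step shifts the parameters and relabels the terms. This requires a separate induction for the signs, a list of identities for the labels, and the verification of four families of coefficients.

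We also combine the Markov property with the case $n=1$, but simplify the argument in two ways. First, we keep $x$ fixed, add one free variable to the transform, and remove the \emph{last} epoch. Only the free variable changes in this step. The auxiliary quantities in the formula of \cite{SBM} turn out to be its successive values, so the coefficients and their signs can be read off. Second, we prove the case $n=1$ in a few lines, by writing the maximum in \eqref{eq:Q} as an integral over levels. This removes the reflection from the problem and leaves one application of optional stopping to $X$. No stochastic calculus, Wiener--Hopf factorization or analytic continuation is used.

A second contribution concerns the density of $\Q_{S_n}$ for spectrally negative input and distinct rates \cite[Thm.~3.2]{SBM}. Here, taking a Laplace transform in $x$ amounts to starting the queue empty and adding one exponential phase. This gives the density for all $n$ at once. It also shows that the printed coefficients need a correction; see Remark~\ref{rem:corr}.

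The results for one epoch are well known. The transform goes back to Tak\'acs \cite{Tak} for the M/G/1 queue; for L\'evy input see \cite{KBM} and \cite[Thm.~4.1]{DM}. It is commonly derived from the Kella--Whitt martingale \cite{KW} or the Wiener--Hopf factorization, and it is recovered as a limit of finite-capacity queues in \cite[Remark~1]{MRS}. The spectrally negative density is due to Pistorius \cite{Pis}. Our tools have precedents as well. The optional stopping step is the classical one, and its outcome is a transform of the known resolvent of $X$ killed at first passage \cite[Thm.~2.7]{KKR}. Recursions for transforms over successive exponential phases are used by Mandjes and Rutgers \cite{MR1,MR2} in models with finitely many customers. Kella and Mandjes \cite{KM} start the reflected process at an exponential level. Writing a time horizon as a signed mixture of exponential ones is standard, and Bladt and Ivanovs \cite{BI} extend this device to matrix-exponential horizons. We know of no proof of the joint formula for $n$ epochs other than the one in \cite{SBM}.

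Section~\ref{sec:pre} fixes the notation and Section~\ref{sec:main} states the two theorems. Section~\ref{sec:num} shows how to evaluate the joint transform without listing its $2^n$ terms. The proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:concl} closes with a few comments. Numbered statements of \cite{SBM} refer to the arXiv version.

\section{Model, Notation, and Preliminaries}\label{sec:pre}

The subscript in $\Pb_x$ and $\E_x$ is the initial workload; always $X_0=0$ and $S_0=0$. By \eqref{eq:Q}, the process $\{\Q_{s+t}\}_{t\ge0}$ is the workload with initial value $\Q_s$ and input $\{X_{s+t}-X_s\}_{t\ge0}$. Hence $\Q$ has the Markov property at fixed times, and so also at times independent of $X$.

\subsection{Spectrally positive L\'evy processes}

We write $X\in\mathscr S_+$ if $X$ has no negative jumps and is not a subordinator. Then $\E e^{-aX_t}=e^{t\phi(a)}$ for $a\ge0$, where $\phi$ is continuous and convex, with $\phi(0)=0$ and $\phi(\infty)=\infty$. For $q>0$ the equation $\phi(a)=q$ therefore has exactly one root $\psi(q)>0$. Subordinators are implicitly excluded in \cite{SBM} too, since for them this root does not exist. We do not assume that the queue is stable.

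The following two facts are known. We prove both in Section~\ref{sec:proofpos}.

\begin{lemma}\label{lem:one}
Let $X\in\mathscr S_+$, and let $T$ be an independent exponential time with rate $q$. Then $\Lc_T$ is exponential with rate $\psi(q)$, and for $x,a\ge0$ with $a\ne\psi(q)$,
\begin{equation}\label{eq:one}
\E_xe^{-a\Q_T}=\frac{q}{q-\phi(a)}\Big(e^{-ax}-\frac{a}{\psi(q)}e^{-\psi(q)x}\Big).
\end{equation}
\end{lemma}

\subsection{Spectrally negative L\'evy processes}

We write $X\in\mathscr S_-$ if $-X\in\mathscr S_+$, and then denote the functions $\phi,\psi$ of $-X$ by $\Phi,\Psi$. The scale function $W^{(q)}$ vanishes on $(-\infty,0)$. On $[0,\infty)$ it is the continuous nonnegative function with Laplace transform $1/(\Phi(\beta)-q)$ for $\beta>\Psi(q)$; see \cite[Thm.~8.1]{Kyp} for its existence. Put $Z^{(q)}(x):=1+q\int_0^xW^{(q)}(y)\,\dd y$. With $\star$ denoting convolution on $[0,\infty)$, we abbreviate
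\[
W_n:=W^{(q_n)}\star\dots\star W^{(q_1)},\qquad Z_l:=Z^{(q_l)}\star W^{(q_{l-1})}\star\dots\star W^{(q_1)},
\]
where $W_n=0$ on $(-\infty,0)$. For $y\ge0$ and $\beta>\max_i\Psi(q_i)$ these definitions give
\begin{equation}\label{eq:WZ}
\int_0^\infty e^{-\beta x}W_n(x-y)\,\dd x=\frac{e^{-\beta y}}{\prod_{i=1}^n(\Phi(\beta)-q_i)},\qquad
\int_0^\infty e^{-\beta x}Z_l(x)\,\dd x=\frac{\Phi(\beta)/\beta}{\prod_{i=1}^l(\Phi(\beta)-q_i)}.
\end{equation}

\section{Main Results}\label{sec:main}

\subsection{Spectrally positive case}

We first describe the mechanism. Fix $x\ge0$ and $\alpha_1,\dots,\alpha_n\ge0$, and for $d\ge0$ put
\[
G_i(d):=\E_x\exp\big(-\alpha_1\Q_{S_1}-\dots-\alpha_i\Q_{S_i}-d\,\Q_{S_i}\big),\qquad i=0,\dots,n.
\]
Thus $G_0(d)=e^{-dx}$, and the joint transform is $G_n(0)$. Condition on the history up to $S_{i-1}$ and apply \eqref{eq:one} to the remaining time $T_i$, with $a=\alpha_i+d$. Provided that $\alpha_i+d\ne\psi(q_i)$, this gives
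\begin{equation}\label{eq:rec}
G_i(d)=\frac{q_i}{q_i-\phi(\alpha_i+d)}\Big(G_{i-1}(\alpha_i+d)-\frac{\alpha_i+d}{\psi(q_i)}\,G_{i-1}\big(\psi(q_i)\big)\Big).
\end{equation}
In each step the argument is either increased by $\alpha_i$ or reset to $\psi(q_i)$. Started from $0$ at $i=n$, it ends at one of the numbers
\[
\theta_l:=\alpha_1+\dots+\alpha_{l-1}+\psi(q_l)\quad(l=1,\dots,n),\qquad \theta_{n+1}:=\alpha_1+\dots+\alpha_n.
\]
The outcome is \cite[Thm.~3.1]{SBM}, which we state with the original labelling of the coefficients.

\begin{theorem}\label{thm:pos}
Let $X\in\mathscr S_+$, $q_1,\dots,q_n>0$, $\alpha_1,\dots,\alpha_n\ge0$ and $x\ge0$. If $\theta_1,\dots,\theta_{n+1}$ are distinct, then
\begin{equation}\label{eq:main}
\E_xe^{-\alpha_1\Q_{S_1}-\dots-\alpha_n\Q_{S_n}}
=e^{-\theta_{n+1}x}\prod_{i=1}^n\frac{q_i}{q_i-\phi(\alpha_i+\dots+\alpha_n)}
+\sum_{l=1}^n\sum_{j=1}^{2^{n-l}}L^{(n)}_{(2^lj-2^{l-1}+1,\,l)}\,e^{-\theta_lx},
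\end{equation}
with the coefficients of Definition~\ref{def:pos}. Two of the $\theta_l$ coincide exactly when some denominator $q_i-\phi(\cdot)$ on the right vanishes. In that case \eqref{eq:main} holds as a limit: replace every $\alpha_i$ by $\alpha_i+\varepsilon$ and let $\varepsilon\downarrow0$.
\end{theorem}

\begin{definition}\label{def:pos}
Let $k=2^lj-2^{l-1}+1$. Put $d^{(n,k)}:=0$ and, for $i=n-1,\dots,0$,
\[
d^{(i,k)}:=\begin{cases}\alpha_{i+1}+d^{(i+1,k)}&\text{if $\lceil k/2^i\rceil$ is odd},\\ \psi(q_{i+1})&\text{if $\lceil k/2^i\rceil$ is even}.\end{cases}
\]
Let $c^{(k,n)}$ be $+1$ or $-1$ according as $k-1$ has an even or odd number of binary digits equal to one. Then, reading $0/0$ as $1$ in the second product,
\[
L^{(n)}_{(k,l)}:=c^{(k,n)}\prod_{i=1}^n\frac{q_i}{q_i-\phi(\alpha_i+d^{(i,k)})}\ \prod_{i=l}^n\frac{\alpha_i+d^{(i,k)}}{d^{(i-1,k)}}.
\]
\end{definition}

The rule for $c^{(k,n)}$ is a separate lemma in \cite{SBM}. Here it is proved as part of the theorem.

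\subsection{Spectrally negative case}

For distinct points $z_0,\dots,z_r$, let $h[z_0,\dots,z_r]:=\sum_m h(z_m)/\prod_{i\ne m}(z_m-z_i)$ be the divided difference of a function $h$. We apply this to
\[
h_y(q):=\frac{\Psi(q)}{q}\,e^{-\Psi(q)y}.
\]

\begin{theorem}\label{thm:neg}
Let $X\in\mathscr S_-$, let $q_1,\dots,q_n>0$ be distinct, and let $x\ge0$. Then, on $y\ge0$,
\begin{equation}\label{eq:neg}
\Pb_x(\Q_{S_n}\in\dd y)=(-1)^nq_1\cdots q_n\Big(W_n(x-y)-\sum_{l=1}^nh_y[q_l,\dots,q_n]\,Z_l(x)\Big)\dd y.
\end{equation}
The coefficient of $Z_l(x)$ in this density equals $\sum_{j=1}^{2^{n-l}}L^{(n)}_{(2^lj-2^{l-1}+1,\,l)}(y)$, with the terms of Definition~\ref{def:neg}.
\end{theorem}

\begin{definition}\label{def:neg}
For $k=2^lj-2^{l-1}+1$ write $k-1=\sum_{i=1}^nb_i2^{i-1}$ with $b_i\in\{0,1\}$, so that $l$ is the first index with $b_l=1$. For $i\ge l$ let $m_i:=\max\{r\le i:b_r=1\}$, and let $m:=m_n$. Then
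\[
L^{(n)}_{(k,l)}(y):=(-1)^{n-b_1-\dots-b_n}\,\Psi(q_m)e^{-\Psi(q_m)y}\prod_{\substack{i=1\\ i\ne m}}^nq_i\ \prod_{i=l}^{n-1}\frac1{q_{m_i}-q_{i+1}}.
\]
\end{definition}

\begin{remark}\label{rem:corr}
This is \cite[Thm.~3.2]{SBM}, except that the last product is printed there as
\[
\prod_{i=l}^{m}\frac1{q_i-q_{i+1}}\prod_{i=m+1}^{n-1}\frac1{q_m-q_{i+1}}.
\]
For $m=n$ the factor containing the undefined $q_{n+1}$ has to be omitted. The two products then agree if the ones in $b$ are consecutive, which is always so for $n\le2$. For $n=3$ and $b=(1,0,1)$, however, the printed denominator is $(q_1-q_2)(q_2-q_3)$, whereas ours is $(q_1-q_2)(q_1-q_3)$. No other term differs for $n=3$, so the correction is necessary. We have not compared this point with the journal version.
\end{remark}

\section{Numerical Calculations}\label{sec:num}

The number of terms in \eqref{eq:main} is noted in \cite[Section~4]{SBM} as an obstacle to computation. The recursion avoids it, because $G_i$ is needed only at the points $\theta_l-\alpha_1-\dots-\alpha_i$ with $i<l\le n+1$. Denote its values there by $g_{i,l}$, and suppose that the $\theta_l$ are distinct. Then $g_{0,l}=e^{-\theta_lx}$, and \eqref{eq:rec} reads
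\[
g_{i,l}=\frac{q_i}{q_i-\phi(a)}\Big(g_{i-1,l}-\frac{a}{\psi(q_i)}\,g_{i-1,i}\Big),\qquad a=\theta_l-\alpha_1-\dots-\alpha_{i-1}.
\]
The joint transform $g_{n,n+1}$ is reached after $n(n+1)/2$ such updates. Cancellation can still occur when two of the $\theta_l$ are close.

As an example, take Brownian input with $\phi(a)=a+a^2$, and let $x=0$, $(q_1,q_2)=(2,6)$ and $\alpha_1=\alpha_2=1$. Then $\psi(q_1)=1$ and $\psi(q_2)=2$. The three updates give $G_1(1)=\frac12$, $G_1(2)=\frac25$ and $G_2(0)=\frac9{20}$. In agreement with this, the four terms of \eqref{eq:main} add up to $-\frac34+\frac32+\frac3{20}-\frac9{20}=\frac9{20}$.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:pos}}\label{sec:proofpos}

We first prove the lemma, from which \eqref{eq:rec} was derived, and then expand \eqref{eq:rec}.

\begin{proof}[Proof of Lemma~\ref{lem:one}]
Fix $y,a\ge0$, and put $V_t:=e^{-qt-a(y+X_t)}$ and $\tau:=\inf\{t\ge0:y+X_t<0\}$. Given the history up to $s\le t$, the mean of $V_t$ is $e^{-(q-\phi(a))(t-s)}V_s$. Hence
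\[
V_t+(q-\phi(a))\int_0^tV_s\,\dd s
\]
is a martingale. As $X$ has no negative jumps, $y+X_\tau=0$ when $\tau<\infty$. So $V_t\le e^{-qt}$ for $t\le\tau$, and the martingale stopped at $\tau$ is bounded. Optional stopping gives, with $e^{-\infty}=0$,
\begin{equation}\label{eq:stop}
\E e^{-q\tau}+(q-\phi(a))\,\E\int_0^\tau V_t\,\dd t=e^{-ay}.
\end{equation}
The choice $a=\psi(q)$ shows that $\E e^{-q\tau}=e^{-\psi(q)y}$. The events $\{\Lc_T\le y\}$ and $\{T<\tau\}$ agree almost surely, so $\Pb(\Lc_T>y)=e^{-\psi(q)y}$, which is the first claim. For $a\ne\psi(q)$, \eqref{eq:stop} now gives
\begin{equation}\label{eq:killed}
\E\big[e^{-a(y+X_T)}\mathbf 1_{\{\Lc_T\le y\}}\big]=q\,\E\int_0^\tau V_t\,\dd t=\frac{q}{q-\phi(a)}\big(e^{-ay}-e^{-\psi(q)y}\big).
\end{equation}
For $a=0$ both sides of \eqref{eq:one} equal $1$. For $a>0$, by \eqref{eq:Q},
\[
e^{-a\Q_T}=e^{-aX_T}\int_{\max\{x,\Lc_T\}}^\infty ae^{-ay}\,\dd y=a\int_x^\infty e^{-a(y+X_T)}\mathbf 1_{\{\Lc_T\le y\}}\,\dd y.
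\]
Taking expectations and inserting \eqref{eq:killed} yields \eqref{eq:one}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
Let $b_i=0$ stand for the first term of \eqref{eq:rec} and $b_i=1$ for the second. Given $b\in\{0,1\}^n$, the successive arguments are
\[
d_n=0,\qquad d_{i-1}=\begin{cases}\alpha_i+d_i&\text{if }b_i=0,\\ \psi(q_i)&\text{if }b_i=1.\end{cases}
\]
If $r$ is the first index after $i$ with $b_r=1$, or $r=n+1$ when there is none, then $\alpha_i+d_i-\psi(q_i)=\theta_r-\theta_i$. Every pair $i<r$ occurs for some $b$. So the denominators $q_i-\phi(\alpha_i+d_i)$ are all nonzero exactly when $\theta_1,\dots,\theta_{n+1}$ are distinct. In that case, using \eqref{eq:rec} for $i=n,\dots,1$ gives
\begin{equation}\label{eq:sum}
G_n(0)=\sum_{b\in\{0,1\}^n}e^{-d_0x}\prod_{i=1}^n(-1)^{b_i}\frac{q_i}{q_i-\phi(\alpha_i+d_i)}\,\frac{\alpha_i+d_i}{d_{i-1}},
\end{equation}
where the last ratio is $1$ whenever $b_i=0$.

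This is \eqref{eq:main}, with the term $b$ numbered $k=1+\sum_ib_i2^{i-1}$. Indeed, $b=0$ gives the first term of \eqref{eq:main}. The first one in $b$ is at position $l$ exactly when $k-1=2^{l-1}(2j-1)$ for some $j\in\{1,\dots,2^{n-l}\}$. Then $d_0=\theta_l$, the ratios with $i<l$ equal $1$, and $\prod_i(-1)^{b_i}=c^{(k,n)}$. Finally $d_i=d^{(i,k)}$, because $\lceil k/2^i\rceil=1+\lfloor(k-1)/2^i\rfloor$ is even exactly when $b_{i+1}=1$.

If some of the $\theta_l$ coincide, replace every $\alpha_i$ by $\alpha_i+\varepsilon$. This turns $\theta_l$ into $\theta_l+(l-1)\varepsilon$, and these numbers are distinct for all small $\varepsilon>0$. The left side of \eqref{eq:main} is continuous as $\varepsilon\downarrow0$, by bounded convergence.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:neg}}

\begin{proof}
Under $\Pb_0$ we have $\Q_t=\sup_{s\le t}(X_t-X_s)$, which by time reversal has the law of $\sup_{s\le t}X_s$. Apply the first claim of Lemma~\ref{lem:one} to $-X$. It shows that, under $\Pb_0$, the workload at an independent exponential time with rate $q$ is exponential with rate $\Psi(q)$. Its density is thus $qh_y(q)$.

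Fix $\beta>\max_i\Psi(q_i)$, and add an independent exponential time $T_0$ with rate $q_0:=\Phi(\beta)$. Then $q_0$ exceeds $q_1,\dots,q_n$, and $\Psi(q_0)=\beta$. Under $\Pb_0$ the workload $\Q_{T_0}$ is exponential with rate $\beta$. By partial fractions, $T_0+S_n$ has density $\sum_{m=0}^nq_me^{-q_mt}\prod_{i\ne m}q_i/(q_i-q_m)$, with $i$ ranging over $0,\dots,n$. Conditioning once on $\Q_{T_0}$ and once on $T_0+S_n$, we obtain
\begin{equation}\label{eq:extra}
\int_0^\infty\beta e^{-\beta x}\,\Pb_x(\Q_{S_n}\in\dd y)\,\dd x=\Pb_0(\Q_{T_0+S_n}\in\dd y)=(-1)^nq_0q_1\cdots q_n\,h_y[q_0,\dots,q_n]\,\dd y.
\end{equation}
Newton's interpolation formula with the nodes $q_n,\dots,q_1$, evaluated at $q_0$, states that
\[
h_y(q_0)=\sum_{l=1}^nh_y[q_l,\dots,q_n]\prod_{i=l+1}^n(q_0-q_i)+h_y[q_0,\dots,q_n]\prod_{i=1}^n(q_0-q_i).
\]
Since $q_0=\Phi(\beta)$ and $q_0h_y(q_0)=\beta e^{-\beta y}$, this can be written as
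\[
\frac{q_0}{\beta}\,h_y[q_0,\dots,q_n]=\frac{e^{-\beta y}}{\prod_{i=1}^n(\Phi(\beta)-q_i)}-\sum_{l=1}^nh_y[q_l,\dots,q_n]\,\frac{\Phi(\beta)/\beta}{\prod_{i=1}^l(\Phi(\beta)-q_i)}.
\]
By \eqref{eq:WZ} and \eqref{eq:extra}, the two sides of \eqref{eq:neg} therefore have the same Laplace transform in $x$ for all large $\beta$. When integrated against a continuous function of $y$ with compact support, both sides are continuous in $x\ge0$; for the left side this follows from \eqref{eq:Q} and bounded convergence. Uniqueness of Laplace transforms gives \eqref{eq:neg} for every $x\ge0$.

To expand the coefficient of $Z_l(x)$, use the recursion for divided differences,
\[
h_y[q_p,q_{i+1},\dots,q_n]=\frac{h_y[q_p,q_{i+2},\dots,q_n]-h_y[q_{i+1},q_{i+2},\dots,q_n]}{q_p-q_{i+1}},\qquad p\le i<n,
\]
for $i=l,\dots,n-1$, starting from $p=l$. Put $b_1=\dots=b_{l-1}=0$ and $b_l=1$, and let $b_{i+1}=0$ or $1$ record the choice of the first or second term in step $i$. Then $p=m_i$ in that step, so
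\[
h_y[q_l,\dots,q_n]=\sum_{b_{l+1},\dots,b_n}(-1)^{b_{l+1}+\dots+b_n}\,h_y(q_{m_n})\prod_{i=l}^{n-1}\frac1{q_{m_i}-q_{i+1}}.
\]
After multiplication by $(-1)^{n+1}q_1\cdots q_n$, the summands are those of Definition~\ref{def:neg}.
\end{proof}

\section{Conclusion and Discussion}\label{sec:concl}

For spectrally positive input, the formula of \cite{SBM} is the recursion \eqref{eq:rec} written out. The binary digits of $k-1$ record where the argument was reset, and each reset contributes a minus sign. The proof does not need distinct rates. For Poisson sampling with rate $q$, formula \eqref{eq:main} holds without a limit as long as $\alpha_1,\dots,\alpha_{n-1}>0$ and no sum $\alpha_l+\dots+\alpha_n$ equals $\psi(q)$. The transform at a single Erlang epoch with $n\ge2$ phases still requires the limit.

The absence of negative jumps is what ensures that $X$ passes below a level without overshoot. With jumps in both directions, the first term of \eqref{eq:stop} would involve the overshoot and depend on $a$. The argument given here does not cover that case.

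\begin{thebibliography}{99}

\bibitem{BI} M. Bladt and J. Ivanovs. Fluctuation theory for one-sided L\'evy processes with a matrix-exponential time horizon. arXiv:2101.08076, 2021.

\bibitem{DM} K. D\k{e}bicki and M. Mandjes. \emph{Queues and L\'evy Fluctuation Theory}. Springer, 2015.

\bibitem{KBM} O. Kella, O. Boxma and M. Mandjes. A L\'evy process reflected at a Poisson age process. \emph{J. Appl. Probab.} 43 (2006), 221--230.

\bibitem{KM} O. Kella and M. Mandjes. Transient analysis of reflected L\'evy processes. \emph{Statist. Probab. Lett.} 83 (2013), 2308--2315.

\bibitem{KW} O. Kella and W. Whitt. Useful martingales for stochastic storage processes with L\'evy input. \emph{J. Appl. Probab.} 29 (1992), 396--403.

\bibitem{KKR} A. Kuznetsov, A. E. Kyprianou and V. Rivero. The theory of scale functions for spectrally negative L\'evy processes. arXiv:1104.1280, 2011.

\bibitem{Kyp} A. E. Kyprianou. \emph{Introductory Lectures on Fluctuations of L\'evy Processes with Applications}. Springer, 2006.

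\bibitem{MR1} M. Mandjes and D. T. Rutgers. A queue with independent and identically distributed arrivals. \emph{J. Appl. Probab.} 62 (2025), 319--346.

\bibitem{MR2} M. Mandjes and D. Rutgers. Risk theory in a finite customer-pool setting. arXiv:2505.11127, 2025.

\bibitem{MRS} M. Mandjes, D. Rutgers and W. Scheinhardt. Exact analysis of transient behavior of finite-capacity MAP-driven queues. arXiv:2602.09676, 2026.

\bibitem{Pis} M. R. Pistorius. On exit and ergodicity of the spectrally one-sided L\'evy process reflected at its infimum. \emph{J. Theoret. Probab.} 17 (2004), 183--220.

\bibitem{SBM} N. J. Starreveld, R. Bekker and M. Mandjes. Transient analysis of one-sided L\'evy-driven queues. \emph{Stochastic Models} 32 (2016), 481--512. arXiv:1503.04984.

\bibitem{Tak} L. Tak\'acs. Investigation of waiting time problems by reduction to Markov processes. \emph{Acta Math. Acad. Sci. Hungar.} 6 (1955), 101--129.

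\end{thebibliography}

\end{document}
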